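# Exponential Complexity of Barycenters of Time-varying Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Continuous Edit Distance* (CED) comes with geodesics and barycenters of *time-varying persistence diagrams* (TVPDs), which are currently computed on a time grid. We study the exact objects. We construct three TVPDs with at most $n$ points each, two of them constant and the third moving along a geodesic of length at most one, all of whose CED barycenters make $2^{\Omega(n/\log n)}$ jumps of size at least one. The bound also holds for the pointwise Fréchet mean, for which $2^{O(n)}$ jumps always suffice. The proof encodes an arbitrary Boolean formula, together with its linear relaxation, in three planar point sets of *linear* size. It follows that computing the optimal CED energy of three inputs is #P-hard. Under the Exponential Time Hypothesis, the Fréchet mean of three diagrams admits no $2^{o(n)}$-time algorithm. Allowing fractional masses does not help: the Wasserstein barycenter of three such point sets can jump $2^{\Omega(n)}$ times. For two inputs, the standard CED geodesic can already have $n^{\Omega(\log n)}$ jumps at its midpoint.

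**Index Terms.** Topological data analysis, time-varying data, barycenters, parametric optimization.

## I. Introduction

Simulations often produce an ensemble of runs, each of which is a sequence of scalar fields. Replacing every field by its persistence diagram turns a run into a curve of diagrams, known as a vineyard [2] or TVPD. Summarizing or clustering the ensemble then requires an average of such curves.

Tchitchek, Kissi and Tierny [1] recently provided a framework for this task. They interpolate consecutive diagrams along Wasserstein geodesics, compare the resulting curves with the CED, and define barycenters as minimizers of a Fréchet energy. Their algorithms work on piecewise-constant approximations and lower the energy without certifying a minimum. Their geodesics rely on a measurable selection theorem, which says nothing about regularity in time.

Yet the inputs are very simple: between two time steps, every point follows a straight line. One may therefore hope to dispense with the time grid and compute exact barycenters event by event, as is done for vineyards. This requires the number of events to be small.

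This paper shows that the number of events can be exponential, for three inputs and a single time step. The obstruction is the size of the answer, so it needs no complexity assumption.

### A. Related work

Earlier results fall into three groups: *(i)* means of diagrams, *(ii)* the complexity of static barycenters, and *(iii)* parametric optimization.

**(i) Means of diagrams:** Fréchet means of diagrams were introduced by Mileyko et al. [3] and described through groupings of points by Turner et al. [4]. Munch et al. [5] showed on a two-point example that the mean of two vineyards can be discontinuous, and proposed a probabilistic substitute. Lacombe et al. [6] relax diagrams to measures. We know of no earlier superpolynomial bound on the number of discontinuities for any of the diagram-valued or measure-valued barycenters considered here.

**(ii) Static barycenters:** Wasserstein barycenters of discrete measures solve a multi-marginal linear program [7], [8], and are computable in polynomial time in fixed dimension [9]. The closest result to ours is that of Borgwardt and Patterson [10]: finding a sparse barycenter of three planar measures is NP-hard. Like Spieksma and Woeginger [11], they draw a planar instance of three-dimensional matching in the plane, which incurs a polynomial loss in size. Our encoding draws no graph and has linear size. With unrestricted costs, three-index transportation problems are known to be universal for linear and integer programming [12]. Here the costs must be squared distances in the plane.

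**(iii) Parametric optimization:** Carstensen [13] proved superpolynomial bounds on the number of breakpoints of several problems whose costs are affine in a parameter. Placing feasible solutions on a parabola, as we do, is a classical device in this area. Gajjar and Radhakrishnan [14] obtained $n^{\Omega(\log n)}$ breakpoints for shortest paths in planar graphs, and our bound for geodesics is a reduction from their theorem. Hrubeš and Yehudayoff [15] proved a $2^{O(n)}$ upper bound for parametric assignment, of which Proposition 4 is the three-index analogue.

### B. Contributions

We establish the following results:

- *A linear-size encoding:* Three planar point sets can represent any weighted formula and its linear relaxation (Proposition 1).
- *An exponential bound for barycenters:* Every CED barycenter of three suitable inputs has $2^{\Omega(n/\log n)}$ jumps (Theorem 3).
- *A superpolynomial bound for geodesics:* The geodesic of [1] can have $n^{\Omega(\log n)}$ jumps at its midpoint (Theorem 5).
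- *An application to computational hardness:* The optimal CED energy is #P-hard, and the exponential running time for a mean of three diagrams is conditionally optimal (Theorem 6).
- *An application to optimal transport:* Wasserstein barycenters of three planar point sets can have $2^{\Omega(n)}$ jumps (Theorem 7).

All proofs are in the Appendix.

## II. Preliminaries

This section recalls the definitions of [1] and introduces the quantities that we bound.

### A. Input data

A persistence diagram is a multiset of points above the diagonal, with finite total squared distance to it. The *height* of a point is its distance to the diagonal. The squared distance $W_2^2$ between two diagrams is the least sum of squared Euclidean lengths of a matching, in which points may also be matched to the diagonal. This metric space is separable and optimal matchings exist [3], [4].

We call *segment* an input TVPD of [1] with two time steps, that is, a constant-speed $W_2$-geodesic $V(t)$, $t\in[0,1]$, between two finite diagrams.

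### B. Distance and barycenters

Fix a rational $\alpha\in(0,1)$ and a step $\Delta$ with $1/\Delta\in\mathbb N$, and put $\kappa=1-\alpha$. A TVPD is a bounded measurable map to the non-empty diagrams, defined on finitely many disjoint intervals of length $\Delta$. Its restrictions to these intervals are its *subdivisions*. Maps that agree almost everywhere are identified.

Substituting a subdivision $P$ on $I$ by a subdivision $Q$ on $I+s$ costs
$$\kappa\int_I W_2(P(t),Q(t+s))\,dt+\alpha\Delta|s|.$$
Deleting or inserting $P$ costs $\kappa\int_I W_2(P(t),\varnothing)\,dt$. The CED is the least total cost of an order-preserving partial assignment of subdivisions. This is the setting in which [1] computes barycenters: gap penalty one, with the empty diagram as reference.

A *CED barycenter* of $V_0,V_1,V_2$ is a TVPD $X$, with any domain, that minimizes
$$\mathcal E(X)=\sum_i\mathrm{CED}(X,V_i)^2 .$$
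A *mean vineyard* selects at every time a minimizer of $\sum_iW_2(\cdot,V_i(t))^2$. The two notions differ, because $\mathcal E$ integrates over time before squaring.

### C. Jumps

A curve has a *jump of size $\gamma$* at $t$ if every neighborhood of $t$ contains two sets of positive measure whose images are at distance at least $\gamma$. Such a discontinuity survives any modification on a null set.

### D. Groupings and couplings

A *configuration* is a list of $n$ points of the plane, seen as a vector of $\mathbb R^{2n}$ with its Euclidean norm. It is *centered* if its points sum to zero.

A *coupling* of three configurations $A_0,A_1,A_2$ is an array $\pi(s,b,c)\ge0$, indexed by one point of each, whose one-dimensional marginals all equal one. Couplings form a polytope. Its $0/1$ points, which are vertices, are called *groupings*. The *centroid* of the triple $(s,b,c)$ is $(A_{0,s}+A_{1,b}+A_{2,c})/3$.

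The energy $E_\pi$ is the $\pi$-weighted sum, over the triples, of the squared distances from the three points to their centroid. Thus
$$E_\pi=\frac23\Big(\sum_i\|A_i\|^2-\sum_{s,b,c}\pi(s,b,c)\,S(s,b,c)\Big),\tag{1}$$
where the *score* of a triple is
$$S(s,b,c)=\langle A_{0,s},A_{1,b}\rangle+\langle A_{0,s},A_{2,c}\rangle+\langle A_{1,b},A_{2,c}\rangle .$$
Translating a configuration changes all the $E_\pi$ by the same amount. For a grouping $G$, let $Y_G$ be the configuration of its centroids. We write $E^*=\min_GE_G$, the minimum being over groupings.

## III. Encoding a formula in three configurations

This section presents the main construction. We outline it, give its coordinates, and state its properties.

### A. Overview

Let $\varphi$ be a formula in conjunctive normal form, with variables $1,\dots,\nu$ and $\ell$ occurrences of literals. Clauses are non-empty and contain each variable at most once. The *relaxation* $K(\varphi)$ is the set of $x\in[0,1]^\nu$ for which the literals of each clause sum to at least one, a negated variable being read as $1-x_v$. We are also given a cost
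$$\omega_t(x)=\sum_v(f_v+t\,g_v)\,x_v,\qquad f_v,g_v\in\mathbb Z,\quad t\in[0,1].$$
Put $F=\sum_v(|f_v|+|g_v|)$, so that $|\omega_t|\le F$ on $[0,1]^\nu$.

Each occurrence of a literal becomes a point of $A_0$, called a *site*. The construction combines two mechanisms.

**(i) Variables are columns.** The sites of a variable form a convex polygon in their own vertical strip, and $A_1$ contains the polar polygon. There are exactly two best matchings between a polygon and its polar. They represent the two truth values.

**(ii) Clauses are rows.** The sites of a clause lie on one horizontal line. The configuration $A_2$ is vertical, so to leading order it sees the rows and nothing else. In each clause, one marked point of $A_2$ selects a site and pays a penalty if that literal is false.

Columns and rows cross without interacting, so no crossing gadget is needed. This is why the size is linear.

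### B. Construction

Let $n=\ell+4\nu$. We denote by $e_1,e_2$ the standard basis and by superscripts the coordinates of a point. The parameters $Z,\Gamma,M,L$ are large integers, chosen in this order in Appendix A.

**Sites.** A site $s$ has a variable $v_s$, a sign $\varepsilon_s=\pm1$, and a row $y_s$, which is a non-zero integer with $|y_s|<n$. An occurrence of $v$ in clause $j$ gives a site in row $j$, with the sign of the literal. Each variable also receives four dummy sites, one for each combination of $\varepsilon_s$ and of the sign of $y_s$. Each dummy site is alone in its row. Set
$$p_s=\big(\varepsilon_s(n^2-y_s^2),\;y_s\big).$$
These points lie on the boundary of a strictly convex set. Those of one variable meet all four open quadrants, so they are the vertices of a convex polygon with the origin in its interior.

**Polar points.** For each edge $b$ of the polygon of $v$, put $v_b=v$. Define $q_b$ by $\langle q_b,p\rangle=Z$ at both endpoints $p$ of $b$. Then $\langle q_b,p\rangle<Z$ at all other vertices of this polygon.

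**Row points.** A row $y$ receives as many indices $c$ as it has sites, each with $y_c=y$. In the row of a clause, exactly one index is marked by $\chi_c=1$. All other indices have $\chi_c=0$.

The three configurations are
$$
\begin{aligned}
A_{0,s}(t)&=L\,(p_s+3n^2v_s\,e_1)+o_s(t),\\
A_{1,b}&=q_b+Mv_b\,e_1,\\
A_{2,c}&=\Gamma\,(3y_c+\chi_c)\,e_2 .
\end{aligned}\tag{2}
$$
The offsets $o_s(t)$ are affine in $t$ and carry the cost. Finally, we translate each configuration so that it is centered at all times.

### C. Key properties

**Proposition 1.** *One can compute in polynomial time rational parameters and offsets, a quadratic polynomial $E_0(t)$, and a set of* valid *triples with the following properties. Call a coupling valid if it is supported on valid triples.*

*(a) There is a linear map $\pi\mapsto x(\pi)$ that sends the valid couplings onto $K(\varphi)$ and the valid groupings onto the satisfying assignments. Every valid coupling satisfies*
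$$E_\pi(t)=E_0(t)+\tfrac23\,\omega_t(x(\pi)).$$

*(b) Every vertex of the coupling polytope that is not valid satisfies $E_\pi(t)\ge E_0(t)+\frac23(F+1)$.*

*(c) For each variable $v$, the number $x_v(\pi)$ is the mass that $\pi$ gives to one fixed pair $(s,b)$. Two valid triples with different pairs $(s,b)$ have centroids at distance at least $2$, even when taken at different times.*

*(d) We have $\|A_0(1)-A_0(0)\|\le1$, and the points of $A_0(t)$ are at mutual distance at least $3$.*

## IV. Continuous edit distance barycenters

Proposition 1 concerns one instant at a time, whereas a CED barycenter may shift, delete and trade off parts of the time axis. This section bridges that gap and states the main theorem.

### A. From configurations to TVPDs

Let $A_i(t)$ be centered configurations of $n$ points, affine in $t$, of norm at most $\rho$, with $\rho\ge1$. We place them at the corners of a large triangle, far from the diagonal. With $e_0=-e_1-e_2$, set
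$$V_i(t)=A_i(t)+R\,e_i+H\,e_2,\qquad r=R\sqrt n,\tag{3}$$
where the translation is applied to every point. We choose $H$ so that all points have height at least $10r/\Delta$.

**Proposition 2.** *There is an absolute constant $C$ such that the following holds for $\eta\in(0,1)$ and $R\ge C\rho^5/\eta^2$.*

*(a) CED barycenters of $V_0,V_1,V_2$ exist, and all of them have domain $[0,1]$.*

*(b) Let $X$ be one of them. For almost every $t$, the diagram $X(t)$ has $n$ points, all of height at least $5r$. After centering and relabeling, it is within $\eta$ of $Y_G(t)$, for some grouping $G$ with $E_G(t)\le E^*(t)+\eta$.*

*(c) The optimal energy satisfies*
$$\Big|\kappa^{-2}\min\mathcal E-4r^2-\int_0^1E^*(t)\,dt\Big|\le\eta .$$

*(d) At each time, the minimum of $\sum_iW_2(\cdot,V_i(t))^2$ is $4r^2+E^*(t)$. Its minimizers are the diagrams $Y_G(t)+He_2$ with $E_G(t)=E^*(t)$.*

### B. Number of jumps

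We apply both propositions to a circuit that squares a $k$-bit integer $u$, with the cost
$$\omega_t=u^2+u-2^{k+1}t\,u .\tag{4}$$
This cost is linear in the bits of $u$ and $u^2$, and it is minimized by $u=\lfloor2^kt\rfloor$ for $t<1$. The barycenter is thus forced to count from $0$ to $2^k-1$.

**Theorem 3.** *For every $\alpha$ and $\Delta$ and all large $n$, there are three segments with at most $n$ points each, two of them constant and the third of length at most one, with the following property. They admit a CED barycenter, and every CED barycenter has $2^{\Omega(n/\log n)}$ jumps of size one. The same holds for every mean vineyard. The implied constant is absolute.*

For mean vineyards, the exponent is optimal up to the logarithm.

**Proposition 4.** *Any three segments with at most $n$ points at each endpoint have a mean vineyard made of $2^{O(n)}$ pieces, on each of which all points move affinely.*

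## V. Continuous edit distance geodesics

This section treats two inputs. The geodesic of [1] successively deletes, substitutes and inserts subdivisions. During a substitution, each diagram follows a constant-speed $W_2$-geodesic, chosen by measurable selection. We call it the *standard* geodesic.

**Theorem 5.** *For every $\alpha$ and $\Delta$ and all large $n$, there are two segments $P,Q$ with at most $n$ points each, such that $n^{\Omega(\log n)}$ different matchings are each the unique optimal matching of $P(t)$ and $Q(t)$ on some time interval. The midpoint of the standard geodesic from $P$ to $Q$ has $n^{\Omega(\log n)}$ jumps of size $1/2$, whichever selection is used.*

## VI. Applications

We now give two further consequences of the encoding and discuss the scope of the results.

### A. Hardness of exact computation

**Theorem 6.** *(a) Given three segments with rational coordinates and an integer $m$ in unary, it is #P-hard to compute their optimal CED energy within $2^{-m}$.*

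*(b) Unless the Exponential Time Hypothesis fails, the optimal Fréchet energy of three diagrams with $n$ points cannot be computed in time $2^{o(n)}$ times a polynomial in the input size.*

Part (b) is tight, since dynamic programming over the subsets of points already grouped takes $2^{O(n)}$ arithmetic operations.

### B. Wasserstein barycenters

View a configuration as a measure with $n$ atoms of mass one, and let the barycenter be any measure of mass $n$. Each instant is then a linear program of polynomial size. By Proposition 1, these programs include the optimization of any linear function over $K(\varphi)$. Fractional variables make the squaring circuit unnecessary and remove the logarithm.

**Theorem 7.** *For every $k\ge1$ there are three planar configurations with $18k+4$ points each, two of them constant and the third moving along a $W_2$-geodesic of length at most one, such that every curve of Wasserstein barycenters has at least $2^k$ jumps of size one.*

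### C. Limitations

Our bounds concern exact optima. The coordinates have polynomially many bits and the relative energy gaps are exponentially small, so nothing here excludes efficient approximation on a time grid.

Proposition 4 bounds mean vineyards only, and a factor $\log n$ separates its exponent from that of Theorem 3. Theorem 5 concerns the standard geodesic, and other CED geodesics may be more regular. We do not determine whether its bound is tight.

## VII. Conclusion

We showed that averaging three of the simplest possible TVPDs can produce a curve with exponentially many jumps. The phenomenon occurs for CED barycenters, for pointwise means and for their relaxation to measures. Its source is that two planar transport problems sharing a point set can be laid out independently, one along columns and one along rows. Hence no algorithm that lists the events of an exact barycenter can be efficient in the worst case.

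Natural next steps are to remove the logarithm from Theorem 3 and to bound the number of jumps for randomly perturbed inputs.

# Appendix

## A. Proof of Proposition 1

We work with (2) before centering, which only affects $E_0$.

We use one fact about the coupling polytope. Its constraint matrix has $3n$ rows and three ones per column. By Cramer's rule and Hadamard's inequality, every positive entry of a vertex is at least $3^{-3n/2}\ge9^{-n}$.

**Step 1: the polar polygons.** Orient each polygon counterclockwise. Let $b^-(s)$ and $b^+(s)$ be the edges entering and leaving $p_s$, and put
$$\delta_s=q_{b^+(s)}-q_{b^-(s)}.$$
Then $\langle\delta_s,p_s\rangle=0$. If $p'$ is the vertex following $p_s$, then $\langle\delta_s,p'\rangle>0$. Also $\det(p_s,p')>0$, since the origin is interior. Hence $\delta_s$ is a positive multiple of $(-p_s^2,\,p_s^1)$.

In particular, both coordinates of $\delta_s$ are non-zero, and the second has sign $\varepsilon_s$. They scale linearly with $Z$. Choose $Z$ so that all of them have absolute value at least $\max(9,F)$.

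**Step 2: the leading term.** For a triple $(s,b,c)$, put $d=v_s-v_b$ and $d'=y_s-y_c$. Expand the score using $2v_sv_b=v_s^2+v_b^2-d^2$ and the same identity for $y_sy_c$. This gives
$$S(s,b,c)=L\big(U_0(s)+U_1(b)+U_2(c)-\sigma_1-\sigma_2\big)+\psi_t,$$
where each $U_i$ depends on a single index, and
$$
\begin{aligned}
\sigma_1&=Z-\langle p_s,q_b\rangle-3n^2d\,q_b^1+M\big(d\,p_s^1+\tfrac32n^2d^2\big),\\
\sigma_2&=\Gamma\big(\tfrac32d'^2-d'\chi_c\big),\\
\psi_t&=\langle o_s(t),A_{1,b}+A_{2,c}\rangle+\langle A_{1,b},A_{2,c}\rangle .
\end{aligned}
$$
The terms $U_i$ contribute equally to all couplings.

We have $\sigma_2\ge0$, with equality exactly when $d'=0$. If $d\ne0$, the coefficient of $M$ in $\sigma_1$ is at least $n^2/2$, because $|p_s^1|\le n^2$. Choose $M$ so that $\sigma_1>0$ whenever $d\neq0$. If $d=0$, then $\sigma_1\ge0$, with equality exactly when $b=b^\pm(s)$.

Call a triple *tight* if $\sigma_1=\sigma_2=0$, that is, if $b=b^\pm(s)$ and $y_c=y_s$. Call a coupling tight if it is supported on tight triples.

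The incidences between the vertices and the edges of a polygon form an even cycle. Hence a tight coupling determines one number $x_v\in[0,1]$ per variable, such that at every site $s$ of $v$ the pair $(s,b^+(s))$ has mass $x_v$ and the pair $(s,b^-(s))$ has mass $1-x_v$. This defines $x(\pi)$ and proves the first sentence of (c).

**Step 3: the offsets.** Set the second coordinate of the offset to
$$o_s^2=-\max\big(q^2_{b^-(s)},\,q^2_{b^+(s)}\big),$$
and put $h_{sb}=o_s^2+q_b^2$ for $b=b^\pm(s)$. One of these two pairs has $h_{sb}=0$, and we call it *true*. The other has $h_{sb}=-|\delta_s^2|\le-1$. By Step 1, the true pair has mass $x_{v_s}$ if $\varepsilon_s=1$, and mass $1-x_{v_s}$ otherwise. Its mass is therefore the value of the literal.

On a tight triple,
$$\psi_t=\big[\langle o_s,q_b\rangle+Mv_so_s^1+3\Gamma y_sh_{sb}\big]+\Gamma\chi_ch_{sb}.$$
The bracket depends only on $(s,b)$. Its sum under a tight coupling is thus an affine function of $x$, in which $x_v$ has coefficient
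$$\sum_{s:\,v_s=v}\big(o_s^1\delta_s^1+(o_s^2+3\Gamma y_s)\,\delta_s^2\big).$$
Let $o_s^1$ vanish except at one site per variable. At that site, let it be the affine function of $t$ that makes this coefficient equal to $-(f_v+tg_v)$. The total score of a tight coupling is then
$$S_0(t)-\omega_t(x)+\Gamma\sum\pi(s,b,c)\,\chi_c\,h_{sb},\tag{5}$$
where $S_0(t)$ is affine in $t$ and independent of $\pi$. Let $E_0(t)$ be the energy that corresponds to the total score $S_0(t)$ in (1).

**Step 4: validity.** Call a triple *valid* if it is tight and $\chi_ch_{sb}=0$. The energy formula in (a) follows from (1) and (5).

In a valid coupling, the marked point of a clause puts its unit mass on true pairs. So the literals of the clause sum to at least one, and $x\in K(\varphi)$.

Conversely, let $x\in K(\varphi)$ and give the pairs $(s,b)$ the masses prescribed by $x$. In each row, couple the marked point, if there is one, with one unit of true mass. Couple the other points of the row with the remaining mass. The result is valid, and it can be chosen integral when $x$ is integral. This proves (a).

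Take $\Gamma=9^n(2F+1)$. A vertex that is tight but not valid loses at least $2F+1$ in the last term of (5). Its total score is at most $S_0-F-1$.

A vertex that is not tight loses at least $9^{-n}L$ times the least positive value of $\sigma_1+\sigma_2$. The terms $\psi_t$ do not depend on $L$. So for large $L$, its total score is also at most $S_0-F-1$ for all $t\in[0,1]$. This proves (b).

**Step 5: separation.** The moving offsets have speeds $|g_v|/|\delta_s^1|$, whose sum is at most one. Centering is an orthogonal projection, so $\|A_0(1)-A_0(0)\|\le1$ still holds afterwards.

The points $p_s+3n^2v_se_1$ are distinct. For large $L$ we therefore obtain (d), and at equal times the centroids of triples with different sites are at least $3$ apart. Two valid triples with the same site and different edges have centroids whose first coordinates differ by $|\delta^1_s|/3\ge3$ at equal times. A centroid moves by at most $1/3$ in total, which proves (c).

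Each parameter only has to exceed polynomially many explicit rational numbers of polynomial bit length. The construction thus takes polynomial time. ∎

## B. Proof of Proposition 2

Put $a_i=|e_i|$, so that $a_i\ge1$ and $\sum_ia_i^2=4$. Put $\epsilon=\rho/r$, which is small when $C$ is large. All constants implied by $O(\cdot)$ are absolute.

Let $X^0$ be the diagram made of $n$ copies of $He_2$. Since the $A_i$ are centered,
$$W_2(X^0,V_i(t))^2\le a_i^2r^2+\rho^2.\tag{6}$$

**Step 1: diagrams near the inputs.** Fix $t$. Let $Y$ be a diagram such that $W_i=W_2(Y,V_i(t))<5r$ for all $i$, and take optimal matchings.

Every point of $V_i$ is matched to a point of $Y$ of height more than $5r$. No point of $Y$ of height at least $5r$ is matched to the diagonal. So $Y$ has exactly $n$ points of height at least $5r$, and they are matched bijectively to each $V_i$. This defines a grouping $G$.

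Write these $n$ points as $\bar y+Rm+He_2$, with $\bar y$ centered and $m\in\mathbb R^2$. Let $A_i^G$ be $A_i$ listed in the corresponding order, and let $\zeta$ be the sum of the squared heights of the other points of $Y$. Then
$$W_i^2=r^2|m-e_i|^2+\xi_i,\qquad \xi_i=\|\bar y-A_i^G\|^2+\zeta,\qquad\sum_i\xi_i\ge E_G.\tag{7}$$
The last inequality is an equality exactly when $\zeta=0$ and $\bar y=Y_G$.

By (6), this applies to every diagram whose Fréchet energy is at most that of $X^0$. Since $\sum_i|m-e_i|^2=3|m|^2+4$, part (d) follows.

The function $\Psi(m)=\sum_ia_i|m-e_i|-4$ is convex. It vanishes at $0$, together with its gradient $-\sum_ie_i$. Its Hessian at $0$ is positive definite, because the $e_i$ are not all parallel. Hence
$$\Psi(m)\ge c\min(|m|^2,|m|)\tag{8}$$
for an absolute $c>0$. Consequently *every* diagram satisfies
$$\sum_ia_iW_i\ge4r.\tag{9}$$
This is trivial if some $W_i\ge5r$, and otherwise it follows from (7) and (8).

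**Step 2: the aligned problem.** For a bounded measurable curve $X$ on $[0,1]$, put
$$W_i(t)=W_2(X(t),V_i(t)),\qquad D_i=\int_0^1W_i(t)\,dt,\qquad J(X)=\sum_iD_i^2 .$$
We show that $J$ has a minimizer.

Fix a closed disc centered on the diagonal that contains all input points. Given any diagram, delete the points that are matched to the diagonal in all three optimal matchings, and project the others onto the disc. No $W_i$ increases. The result lies in the compact set $\mathcal K$ of diagrams with at most $3n$ points, all in the disc.

The sets $T(t)=\{(W_2(Y,V_i(t)))_i:Y\in\mathcal K\}\subset\mathbb R^3$ are compact and vary continuously with $t$. We use three standard facts [16, Ch. 8]:

- By measurable selection, the vector $(W_i(t))_i$ of any curve dominates a measurable selection of $T$.
- By Aumann's theorem, the integrals of the measurable selections of $T$ form a compact set.
- By Filippov's lemma, each such selection comes from a measurable curve in $\mathcal K$.

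Together they show that the minimum $J^*$ is attained.

**Step 3: the structure of a minimizer.** Let $X$ minimize $J$. For almost every $t$,
$$X(t)\ \text{ minimizes }\ Y\mapsto\sum_iD_i\,W_2(Y,V_i(t)).\tag{10}$$
Otherwise, by separability, one fixed diagram improves this sum by some $\delta>0$ on a set of positive measure. Using that diagram on a subset of small measure $\mu$ changes $J$ by at most $-2\delta\mu$ plus a term of order $\mu^2$, a contradiction.

By (6) and (9), we have $\sum D_i^2\le4r^2+3\rho^2$ and $\sum a_iD_i\ge4r$. Hence $\sum(D_i-a_ir)^2\le3\rho^2$, so $D_i=a_ir(1+O(\epsilon))$. Comparing with $X^0$ in (10) gives
$$\sum_ia_iW_i(t)\le4r(1+O(\epsilon)).\tag{11}$$
Thus all $W_i(t)<5r$, and Step 1 applies to $X(t)$.

By (7), (8) and (11), we have $|m|=O(\sqrt\epsilon)$. Then (7) bounds each $W_i$ from below, and (11) in turn bounds each from above:
$$W_i(t)=a_ir\,(1+O(\sqrt\epsilon)).$$
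In particular, the weights $\lambda_i=D_i/W_i(t)$ equal $1+O(\sqrt\epsilon)$.

We now use the inequality behind Weiszfeld's algorithm. For any diagram $Y$,
$$2W_2(Y,V_i)\le W_2(Y,V_i)^2/W_i+W_i.$$
Multiply by $D_i$, sum over $i$, and apply (10). This gives
$$\sum_i\lambda_iW_2(Y,V_i)^2\ge\sum_iD_iW_i=\sum_i\lambda_iW_i^2 .$$
So $X(t)$ is a Fréchet mean with weights $\lambda_i$.

Compare $X(t)$ with the $\lambda$-weighted averages of all groupings. By (7), we must have $\zeta=0$ and $\bar y=\sum\lambda_iA_i^G/\sum\lambda_i$, and $G$ must minimize
$$\sum_{i<j}\lambda_i\lambda_j\|A_i^G-A_j^G\|^2 .$$
This sum equals $3E_G+O(\sqrt\epsilon\rho^2)$ for every grouping. Therefore
$$E_G\le E^*+O(\sqrt\epsilon\rho^2),\qquad\|\bar y-Y_G\|=O(\sqrt\epsilon\rho).$$
Since $\sqrt\epsilon\rho^2\le\eta/\sqrt C$, statement (b) holds for all minimizers of $J$. In particular they are non-empty almost everywhere, so they are TVPDs.

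**Step 4: the optimal value.** Apply the Cauchy–Schwarz inequality to a piecewise affine mean vineyard. By (d),
$$J^*\le4r^2+\int_0^1E^*.$$
For the lower bound, let $X$ minimize $J$. By (7),
$$W_i=r|m-e_i|+\frac{\xi_i}{W_i+r|m-e_i|},$$
and the denominator is $2a_ir(1+O(\sqrt\epsilon))$. Using $\Psi\ge0$ and $\sum\xi_i\ge E^*$, we obtain
$$2r\sum_ia_iW_i\ge8r^2+(1-O(\sqrt\epsilon))E^*.$$
Moreover $D_i^2\ge2a_irD_i-a_i^2r^2$ and $E^*\le3\rho^2$. Integrating gives
$$J^*\ge4r^2+\int_0^1E^*-O(\sqrt\epsilon\rho^2).$$

**Step 5: edit operations do not help.** For a TVPD on $[0,1]$, the identity assignment gives $\mathcal E\le\kappa^2J$. Hence $\inf\mathcal E\le\kappa^2J^*\le7\kappa^2r^2$.

Let $X$ be any TVPD with $\mathcal E(X)\le7\kappa^2r^2$. Then $\mathrm{CED}(X,V_i)<3\kappa r$ for each $i$. Call a subdivision *heavy* if its deletion costs at least $3\kappa r$. An optimal assignment deletes no heavy subdivision.

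Deleting a subdivision of $V_i$ costs at least $10\kappa r$, so each of them is matched. By the triangle inequality, its partner in $X$ is heavy. Thus $X$ has exactly $1/\Delta$ heavy subdivisions. In all three assignments they are matched in order, and all other subdivisions are deleted.

Form $X'$ by discarding the other subdivisions and shifting the heavy ones onto $[0,1]$. This removes the deletion and shift costs and keeps the Wasserstein terms. Hence
$$\mathcal E(X)\ge\kappa^2J(X')\ge\kappa^2J^*.$$
Deletions and non-zero shifts have positive cost, so the first inequality is strict unless $X=X'$.

The CED barycenters are therefore exactly the minimizers of $J$, and $\min\mathcal E=\kappa^2J^*$. With Steps 2 to 4, this proves (a), (b) and (c). ∎

## C. Proofs of Theorem 3 and Proposition 4

**Lemma 8.** *Let finitely many labeled sets be at mutual distance at least $\gamma$. Suppose that a curve lies in their union almost everywhere, with a measurable label. Let $I_0<\dots<I_N$ be intervals of positive length, on each of which the label is almost everywhere constant. If consecutive intervals have different labels, the curve has at least $N$ jumps of size $\gamma$.*

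*Proof.* Near a time that is not a jump, the label is almost everywhere constant. If no jump lay strictly between the midpoints of $I_{j-1}$ and $I_j$, connectedness would force the two labels to agree. ∎

**Proof of Theorem 3.** Two $k$-bit integers can be multiplied by a Boolean circuit with $O(k\log k)$ gates of fan-in two [17]. Take such a circuit for $u\mapsto u^2$. Introduce one variable per input and per gate, and express each gate by at most four clauses of length at most three.

The resulting formula has $\ell+4\nu=O(k\log k)$, so we can take $k=\Omega(n/\log n)$. Its satisfying assignments correspond bijectively to $u\in\{0,\dots,2^k-1\}$.

Apply Proposition 1 with the cost (4), and then Proposition 2 with $\eta=1/4$. By Proposition 1(d), the identity is the unique optimal matching between $V_0(0)$ and $V_0(1)$. So $V_0$ is a segment of length at most one.

With $\tau=2^kt-\frac12$, we have $\omega_t=(u-\tau)^2-\tau^2$. On the interval $I_u=\{t:|\tau-u|\le\frac14\}$, the integer $u$ beats every other integer by at least $1/2$. This is a gap of $1/3$ in energy. By Proposition 1(b), invalid groupings exceed $E^*(t)$ by at least $2/3$ at all times. Hence the grouping in Proposition 2(b) is valid almost everywhere, and it encodes $u$ almost everywhere on $I_u$.

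Let $\mathcal Y_u$ be the set of $n$-point diagrams with all heights at least $5r$ which, after centering and relabeling, are within $1/4$ of $Y_G(t)$ for some time $t$ and some valid grouping $G$ encoding $u$. These sets are at mutual distance at least one. Indeed, a matching of cost less than one between two such diagrams is a bijection, and centering does not increase its cost. Two configurations $Y_G(t)$ and $Y_{G'}(t')$ encoding different integers would then be within $3/2$ of each other after relabeling. This contradicts Proposition 1(c).

Lemma 8 gives $2^k-1$ jumps of size one. For mean vineyards, use Proposition 2(d) in place of 2(b). ∎

**Proof of Proposition 4.** Each segment consists of at most $2n$ affine trajectories. Pad it with copies of the diagonal to $m$ elements, where $m$ is a power of two with $6n\le m<12n$.

The optimal Fréchet energy is the minimum, over the groupings of these elements, of the sum of the costs of the triples [4], [5]. The cost of a triple is the least sum of squared distances from a point to its three elements. It is a quadratic polynomial in $t$, attained at a point that is affine in $t$.

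Let $T(m)$ be the largest number of pieces of such a minimum, over all $m\times m\times m$ tables of quadratic polynomials. Fix the halves of the second and third index sets that are grouped with the first half of the first index set. There are at most $4^m$ choices. For each choice, the optimum is a sum of two functions with at most $T(m/2)$ pieces each.

So the minimum is the lower envelope of the energies of at most $2\cdot4^mT(m/2)$ groupings. The lower envelope of $N$ quadratic polynomials has at most $2N-1$ pieces. Therefore $T(m)\le4^{m+1}T(m/2)$, and $T(m)=2^{O(m)}$. Use one optimal grouping on each piece. ∎

## D. Proof of Theorem 5

We use the following result [14, Theorem 1 and its proof]. For all large $N$, there is a planar acyclic digraph with at most $N$ vertices, with a source and a sink on a common face, and with arc weights $w_e(t)$ affine in $t$, such that $N^{\Omega(\log N)}$ different paths are each the unique shortest source–sink path on some interval. Rescale time so that these intervals lie in $[0,1]$.

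**From paths to matchings.** Delete the vertices that lie on no source–sink path. The incoming arcs at each vertex are then consecutive in the embedding [18, Ch. 4].

Split each inner vertex $v$ into $v^-$, which keeps the incoming arcs, and $v^+$, which keeps the outgoing arcs. Join the two by an edge of weight zero. The resulting graph is planar and bipartite. Since the digraph is acyclic, its perfect matchings correspond to the source–sink paths, with the same weights.

While some vertex $v$ has degree at least four, move two consecutive edges of $v$ to a new vertex $v'$. Join $v$ to $v'$ by a path of two edges of weight zero. This preserves planarity, bipartiteness and the weighted perfect matchings. We end with $O(N)$ vertices of degree at most three.

**Drawing on the lattice.** Draw this graph on an $O(N)\times O(N)$ grid, with its edges as internally disjoint grid paths [19]. Scale the drawing by ten. All vertices now lie at lattice points with even coordinate sum.

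Move each vertex of the second color class by one lattice step, as follows:

- For degree one, shorten its path.
- For degree two, slide it along one of its paths.
- For degree three, assume by symmetry that it lies at the origin, with arms pointing left, right and down. Move it to $(1,0)$, and let the lower arm begin with $(1,0),(1,-1),(1,-2),(1,-3),(0,-3)$.

The drawing is now an induced subgraph of the lattice, in which every edge is a path of odd length. Its perfect matchings correspond to those of the graph.

Let $P$ consist of its even points and $Q$ of its odd points. Both have the same number $n'=O(N^2)$ of points. A perfect matching of the drawing has cost $n'$. Every other bijection costs at least $n'+4$, because non-adjacent lattice points of opposite parity have squared distance at least five.

**Adding the weights.** On the path of each edge $e$, choose the midpoint $z_e$ of one scaled grid step. The path is straight at $z_e$. This point is matched to one of its two neighbors when $e$ is used, and to the other when $e$ is not used.

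Move $z_e$ away from the first neighbor by $\theta w_e(t)$, where $\theta>0$ is small. Its pair then costs $(1+\theta w_e)^2$ if $e$ is used and $(1-\theta w_e)^2$ otherwise. So a perfect matching costs $4\theta$ times its weight, plus a term common to all perfect matchings.

Take $\theta$ small enough, and translate all points far enough from the diagonal. Then $P$ and $Q$ are segments, and the optimal matchings between $P(t)$ and $Q(t)$ correspond exactly to the shortest paths. With $N=\Theta(\sqrt n)$, this proves the first claim.

**The geodesic.** Far from the diagonal, any deletion costs more than the identity assignment of subdivisions. The identity is thus the only optimal assignment, and the standard geodesic consists of its substitution step alone.

At almost every time, its midpoint is a $W_2$-midpoint of $P(t)$ and $Q(t)$. By the equality case of the triangle inequality in $\mathbb R^{2n'}$, such a diagram consists of the midpoints of the pairs of an optimal matching.

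Distinct lattice edges have midpoints at distance at least $1/\sqrt2$. So for small $\theta$, diagrams arising from different perfect matchings are at distance at least $1/2$, even at different times. Lemma 8 concludes the proof. ∎

## E. Proof of Theorem 6

**(a)** Let $\phi$ be a Boolean circuit on $k$ bits, and let $\#\phi$ be its number of satisfying inputs. Computing $\#\phi$ is #P-hard. Encode $\phi$ together with a schoolbook squaring circuit on the same input $u$. Use the cost
$$\omega_t=B\,(u^2+u-2^{k+1}tu)+\phi(u),\qquad B=2^{k+3}.$$

With $\tau=2^kt-\frac12$, the integer $u$ nearest to $\tau$ beats all others in the first term by at least $B(1-2|\tau-u|)$. This margin is at least one outside a set of times of measure $1/B$. At all times, the term $\phi(u)$ changes the minimum by an amount in $[0,1]$. Hence
$$\Big|\int_0^1\min_u\omega_t\,dt-Bc_k-2^{-k}\#\phi\Big|\le\frac1B,\qquad c_k=\frac1{12}-\int_0^1\tau^2\,dt .$$

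By Proposition 1, $E^*=E_0+\frac23\min_u\omega_t$. Apply Proposition 2(c) with $\eta=2^{-k-4}$, taking for $R$ and $H$ integers of polynomial bit length. The numbers $r^2$, $c_k$ and $\int_0^1E_0$ are explicit rationals.

An approximation of $\min\mathcal E$ within $\kappa^2\eta$ therefore determines $\#\phi$ within
$$2^k\big(\tfrac32\cdot2\eta+1/B\big)=\tfrac5{16}.$$
Rounding gives $\#\phi$ exactly.

**(b)** Apply Propositions 1 and 2(d) to a 3-CNF formula, with zero cost and at $t=0$. The optimal energy is $4r^2+E_0(0)$ if the formula is satisfiable. Otherwise it is larger by at least $2/3$.

The number of points is linear in the number of variables and clauses. Under the Exponential Time Hypothesis, 3-SAT has no algorithm that is subexponential in this quantity [20]. ∎

## F. Proof of Theorem 7

The Wasserstein barycenters of three discrete measures are exactly the images, under the centroid map, of the couplings that minimize $E_\pi$ [7], [8].

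Take variables $x_0,\dots,x_k$ and $x'_0,\dots,x'_{k-1}$. For $0\le j<k$, impose the clauses
$$x_j\vee\neg x_j',\qquad\neg x_j\vee x_j',\qquad\neg x_{j+1}\vee x_j\vee x_j',\qquad\neg x_{j+1}\vee\neg x_j\vee\neg x_j' .$$
Then $\ell=10k$ and $\nu=2k+1$, so $n=18k+4$. Within the unit cube, the relaxation is given by
$$x_j'=x_j,\qquad x_{j+1}\le\Lambda(x_j),\qquad\text{where }\Lambda(x)=\min(2x,\,2-2x).$$
Use the cost
$$\omega_t=4^k\Big(x_0-\sum_{j=1}^k4^{-j}x_j-2tx_0\Big).$$

We follow Yarotsky's expansion of the square by tent maps [21]. Let $\Pi_k$ be the piecewise linear interpolant of $x^2$ at the multiples of $2^{-k}$. We claim that, for fixed $x_0$, the maximum of $\sum_{j=1}^k4^{-j}x_j$ is $x_0-\Pi_k(x_0)$, and that it is attained only when $x_{j+1}=\Lambda(x_j)$ for all $j$.

This is clear for $k=0$. For $k\ge1$, the induction hypothesis shows that the maximum for fixed $x_1$ is $\frac14(2x_1-\Pi_{k-1}(x_1))$. This function is strictly increasing, since all slopes of $\Pi_{k-1}$ are less than two. So the optimum has $x_1=\Lambda(x_0)$. The resulting function of $x_0$ is affine between consecutive multiples of $2^{-k}$. At these multiples it equals $\frac14(2\Lambda(x_0)-\Lambda(x_0)^2)=x_0-x_0^2$. This proves the claim.

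It remains to minimize $\Pi_k(x_0)-2tx_0$. For $0\le i\le2^k$ and $|t-i2^{-k}|<2^{-k-1}$, the unique minimizer is $x_0=i2^{-k}$. It gives $x_k=i\bmod2$.

By Proposition 1(b), all optimal vertices are valid, and hence so are all optimal couplings. By 1(a), they have $x_k=i\bmod2$ on the $i$-th of these intervals. By 1(c), a barycenter with $x_k=1$ has a unit of mass at distance at least $2$ from the support of any barycenter with $x_k=0$. Every curve of barycenters therefore jumps at each of the $2^k$ times $(i+\frac12)2^{-k}$, $0\le i<2^k$. By 1(d), the moving configuration follows a geodesic of length at most one. ∎
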